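# A Short Proof of the Minimax Rate for Block Decreasing Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau and Devroye showed that the $L_1$ minimax risk for block decreasing densities on $[0,1]^d$ bounded by $B$ is of order $(S^d/n)^{1/(d+2)}$, where $n$ is the sample size and $S=\log(1+B)$. We give a short, self-contained proof. On a geometric grid, every histogram with nearly equal cell probabilities belongs to the class, so the lower bound reduces to an elementary bound for a multinomial distribution. The argument applies to all $n\ge1$ and $B>1$, and removes an exponential loss in $d$ from the constant. The matching upper bound follows from one change of variable on the same grid.

**Keywords and phrases.** Block decreasing density, minimax lower bound, geometric partition, multinomial distribution, histogram.

**Mathematics Subject Classifications:** Primary 62G07; secondary 62C20.

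## §1. Introduction

Call a density $f$ on $[0,\infty)^d$ *block decreasing* if $f(x)\ge f(y)$ whenever $x_j\le y_j$ for all $j$. We write $\mathcal F_B$ for the set of such densities that vanish outside $I_d=[0,1]^d$ and do not exceed $B$. An estimate $f_n(x)=f_n(x;X_1,\ldots,X_n)$ is any real measurable function of $x$ and of $n$ independent observations with density $f$. Its worst-case risk and the minimax risk are

$$
\mathcal R(f_n,\mathcal F_B)=\sup_{f\in\mathcal F_B}\mathbf E\left\{\int|f_n-f|\right\},
\qquad
\mathcal R_n(\mathcal F_B)=\inf_{f_n}\mathcal R(f_n,\mathcal F_B).
$$

Put $S=\log(1+B)$. For $d=1$, Birgé (1987a) found the minimax rate $(S/n)^{1/3}$, and Birgé (1987b) attained it with a histogram whose bins grow geometrically. Biau and Devroye (2003) extended both results to every dimension. Their main result, theorem 1 of that paper, provides positive constants $C_1,C_2,C_3$, depending only on $d$, such that

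$$
\mathcal R_n(\mathcal F_B)\ge\frac{\epsilon}{4\big[1+(1+\epsilon)^{1/d}\big]^d},
\qquad
\epsilon=\left(\frac{C_1S^d}{n}\right)^{1/(d+2)},
\tag{1}
$$

whenever $C_2\le S\le C_3n^{1/d}$. For the maximum likelihood estimate on this class, see Gao and Wellner (2007). For the discrete univariate problem, see Devroye and Reddad (2019).

The original proof of (1) cuts each cell of a geometric grid into $2^d$ pieces and places a product perturbation on them. Two long computations follow. One bounds a Hellinger distance through three Taylor expansions. The other estimates a normalizing constant to check that the densities stay below $B$.

Our purpose is to prove (1) without either computation. We leave the cells whole and vary only their probabilities. If each cell is $q$ times as large as its predecessor in each direction, then *any* probabilities within a factor $q$ of one another give a block decreasing histogram. Its height is at most the ratio of its largest value to its smallest, so no normalizing constant needs to be computed. What remains is a multinomial problem in which the geometry plays no part.

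The ingredients have a history. The grid is Birgé's, in the product form used by Biau and Devroye. The closest precedent for the reduction is due to Daskalakis, Diakonikolas, Servedio, Valiant, and Valiant (2013). They represent unrestricted discrete distributions by univariate monotone ones on an exponentially larger domain, in order to prove lower bounds for testing. The multinomial bound is standard. It combines paired perturbations of the uniform distribution, as in Paninski (2008), with the averaging argument of Assouad (1983) and an inequality of Le Cam (1973), and we prove it in full. Our contribution is to show that the reduction yields the whole multivariate theorem, with the right dependence on both $n$ and $B$.

Section 2 contains the lower bound. Section 3 adds a short proof that Birgé's multivariate histogram matches it. We do not revisit the kernel estimates of Biau and Devroye.

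## §2. The minimax lower bound

For an integer $r\ge1$ and a real number $q>1$, set

$$
t_i=\frac{q^i-1}{q^r-1},\qquad i=0,\ldots,r.
$$

Divide $[0,1]$ into the intervals $[t_{i-1},t_i)$, closing the last one. Their lengths are proportional to $q^i$. Products of these intervals partition $I_d$ into $N=r^d$ cells $A_{\mathbf i}$, $\mathbf i\in\{1,\ldots,r\}^d$, with volumes $\lambda(A_{\mathbf i})$ proportional to $q^{i_1+\cdots+i_d}$. The *histogram* of a probability vector $p=(p_{\mathbf i})$ is the density equal to $p_{\mathbf i}/\lambda(A_{\mathbf i})$ on $A_{\mathbf i}$ and to zero outside $I_d$.

**Theorem 1.** *Let $d,n\ge1$, $B>1$ and $L=(\log B)/d$. Then*

$$
\mathcal R_n(\mathcal F_B)\ge\frac{\eta}{15},
\qquad\text{where}\quad
\eta=\min\left\{1,\ L,\ \left(\frac{L^d}{n}\right)^{1/(d+2)}\right\}.
$$

*In particular, (1) holds with $C_1=1/\big(4(4d)^d\big)$ and $C_2=C_3=2d$.*

**Proof.** *Step 1: nearly equal probabilities give members of the class.* We claim that the histogram $f$ of $p$ belongs to $\mathcal F_B$ whenever

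$$
\max_{\mathbf i}p_{\mathbf i}\le q\min_{\mathbf i}p_{\mathbf i}
\qquad\text{and}\qquad q^{dr}\le B.
\tag{2}
$$

Moving to the next cell in any coordinate direction multiplies the volume by $q$ and the probability by at most $q$. Hence $f$ is block decreasing. Any two volumes are within a factor $q^{d(r-1)}$, so

$$
\max_{I_d}f\le q^{d(r-1)+1}\min_{I_d}f\le B\min_{I_d}f\le B.
$$

The last inequality holds because $f$ integrates to one over a set of volume one. This proves the claim.

*Step 2: such probabilities are hard to estimate.* Suppose that $N$ is even and $0<\delta<1$. Group the cells into $N/2$ ordered pairs in any manner, and let $U_k$ be the union of the $k$-th pair. For $\theta\in\{-1,1\}^{N/2}$, let $f_\theta$ be the histogram that gives the two cells of the $k$-th pair the probabilities

$$
\frac{1+\delta\theta_k}{N}\qquad\text{and}\qquad\frac{1-\delta\theta_k}{N}.
$$

We show that every estimate satisfies

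$$
\max_\theta\mathbf E_\theta\left\{\int|f_n-f_\theta|\right\}
\ge\delta\left(1-2\delta\sqrt{n/N}\right),
\tag{3}
$$

where $\mathbf E_\theta$ refers to a sample from $f_\theta$.

Fix $k$, and obtain $\theta'$ from $\theta$ by changing the $k$-th sign. The cell volumes cancel upon integration, and

$$
\int_{U_k}|f_\theta-f_{\theta'}|=\frac{4\delta}{N},
\qquad
\int\sqrt{f_\theta f_{\theta'}}=1-\frac2N+\frac2N\sqrt{1-\delta^2}\ge1-\frac{2\delta^2}{N}.
$$

Let $F$ and $F'$ be the joint densities of the sample under $\theta$ and $\theta'$, and put $v=\frac12\int|F-F'|$. By the inequalities of Cauchy–Schwarz and Bernoulli,

$$
1-v^2=\int\min(F,F')\int\max(F,F')
\ge\left(\int\sqrt{FF'}\right)^2
\ge\left(1-\frac{2\delta^2}{N}\right)^{2n}
\ge1-\frac{4n\delta^2}{N}.
$$

Thus $v\le2\delta\sqrt{n/N}$.

Write $e_k(\theta)=\mathbf E_\theta\{\int_{U_k}|f_n-f_\theta|\}$. For every value of the sample, the triangle inequality gives $\int_{U_k}|f_n-f_\theta|+\int_{U_k}|f_n-f_{\theta'}|\ge4\delta/N$. Integrating against $\min(F,F')$, we get

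$$
e_k(\theta)+e_k(\theta')\ge\frac{4\delta}{N}(1-v)\ge\frac{4\delta}{N}\left(1-2\delta\sqrt{n/N}\right).
$$

The average of $e_k(\theta)$ over all $\theta$ is therefore at least half of the right-hand side. Summing over the $N/2$ values of $k$ proves (3).

*Step 3: the parameters.* Let $a=(nL^2)^{1/(d+2)}$, so that $\eta=\min\{1,L,L/a\}$. Take

$$
r=2\lceil a\rceil,\qquad q=1+\frac Lr,\qquad\delta=\frac{L}{2r+L}.
$$

Then $N$ is even, $(1+\delta)/(1-\delta)=q$, and $q^{dr}\le e^{dL}=B$. So (2) holds, and every $f_\theta$ belongs to $\mathcal F_B$. Since $r\ge2a$,

$$
2\delta\sqrt{n/N}\le\sqrt{\frac{nL^2}{r^{d+2}}}=\left(\frac ar\right)^{(d+2)/2}\le2^{-3/2}<\frac38.
$$

Since $r\le4\max(1,a)\le4L/\eta$, we also have $1/\delta=1+2r/L\le9/\eta$. Now (3) yields

$$
\mathcal R_n(\mathcal F_B)\ge\frac\eta9\cdot\frac58\ge\frac\eta{15}.
$$

To read off (1), suppose that $2d\le S\le2d\,n^{1/d}$. Then $B\ge2$, so $1+B\le B^2$ and $L\ge S/(2d)\ge1$. With the stated value of $C_1$,

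$$
2\epsilon=\left(\frac{(S/(2d))^d}{n}\right)^{1/(d+2)}\le\eta.
$$

Hence $\mathcal R_n(\mathcal F_B)\ge2\epsilon/15\ge\epsilon/8$, and the denominator in (1) is at least $8$. □

**Remark. On the constants.** For $d\ge2$, the constants computed in the original proof make the right-hand side of (1) at most $2^{-d-2}\big((S/d)^d/n\big)^{1/(d+2)}$. Theorem 1 has the absolute constant $1/15$ in place of $2^{-d-2}$. For $d=1$, the original numerical constant is better than ours, which we have not optimized. The use of $\log B$ rather than $S$ lets theorem 1 cover all $B>1$, as the risk tends to zero when $B\downarrow1$.

## §3. The risk of Birgé's multivariate histogram

Keep the grid of section 2, now with $q=e^{S/r}$. Birgé's multivariate histogram $f_n$ is the histogram of the empirical cell frequencies.

**Theorem 2.** *For all $B\ge1$ and all integers $d,n,r\ge1$,*

$$
\mathcal R(f_n,\mathcal F_B)\le\frac{4dS}{r}+\sqrt{\frac{r^d}{n}}.
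\tag{4}
$$

*If $b=(nd^2S^2)^{1/(d+2)}$ and $r=\max(1,\lfloor b\rfloor)$, then*

$$
\mathcal R(f_n,\mathcal F_B)\le9d\left(\frac{S^d}{n}\right)^{1/(d+2)}.
$$

**Proof.** Let $f\in\mathcal F_B$, and let $\bar f$ be the histogram of the probabilities $p_{\mathbf i}=\int_{A_{\mathbf i}}f$. The cell counts are binomial, so two applications of the Cauchy–Schwarz inequality give

$$
\mathbf E\left\{\int|f_n-\bar f|\right\}\le\sum_{\mathbf i}\sqrt{\frac{p_{\mathbf i}}n}\le\sqrt{\frac{r^d}{n}}.
$$

For the bias, we recast the telescoping sum of Biau and Devroye as a change of variable. For $x\in I_d$, put

$$
g(x)=f(qx_1+t_1,\ldots,qx_d+t_1).
$$

Since $qt_{i-1}+t_1=t_i$, the argument of $f$ here dominates, coordinate by coordinate, every point of the cell containing $x$. Thus $g\le\min(f,\bar f)$ on $I_d$. Each slab $\{x_j<t_1\}$ has probability at most $Bt_1=q-1$. Therefore

$$
\int_{I_d}g=q^{-d}\int_{[t_1,1]^d}f\ge q^{-d}-dq^{-d}(q-1)\ge1-2d\log q,
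$$

where we used $q^{-d}\ge1-d\log q$ and $q^{-d}(q-1)\le1-1/q\le\log q$. It follows that

$$
\int|f-\bar f|=2-2\int\min(f,\bar f)\le4d\log q=\frac{4dS}{r},
$$

which proves (4).

For the second assertion, note that

$$
\sqrt{b^d/n}=dS/b\le d\,(S^d/n)^{1/(d+2)}.
$$

If $b\ge1$, then $b/2\le r\le b$, and the right-hand side of (4) is at most $9dS/b$. If $b<1$, then $9dS/b>9\log2>2$, whereas the $L_1$ distance between two densities is at most $2$. □

**Remark. On the number of cells.** Biau and Devroye take $r=\lceil(R^2nS^2)^{1/(d+2)}\rceil$, with $R>0$ depending only on $d$. Because $nS^2\ge(\log2)^2$, the ratio $r/(nS^2)^{1/(d+2)}$ then lies between two positive functions of $d$. So (4) also gives their theorem 2, with no second-order term and no condition on $n$.

**Remark. On the range of validity.** If $B\ge2$, then $S>1$ and $L\ge S/(2d)$. Theorems 1 and 2 and the trivial bound $\mathcal R_n(\mathcal F_B)\le2$ thus show that, for all $d,n\ge1$ and $B\ge2$,

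$$
\frac{\psi}{30d}\le\mathcal R_n(\mathcal F_B)\le9d\,\psi,
\qquad
\psi=\min\left\{1,\left(\frac{S^d}{n}\right)^{1/(d+2)}\right\}.
$$

## §4. References

P. Assouad, "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 296, pp. 1021–1024, 1983.

G. Biau and L. Devroye, "On the risk of estimates for block decreasing densities," *Journal of Multivariate Analysis*, vol. 86, pp. 143–165, 2003.

L. Birgé, "Estimating a density under order restrictions: nonasymptotic minimax risk," *Annals of Statistics*, vol. 15, pp. 995–1012, 1987a.

L. Birgé, "On the risk of histograms for estimating decreasing densities," *Annals of Statistics*, vol. 15, pp. 1013–1022, 1987b.

C. Daskalakis, I. Diakonikolas, R. A. Servedio, G. Valiant, and P. Valiant, "Testing $k$-modal distributions: optimal algorithms via reductions," in: *Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms*, 2013. arXiv:1112.5659.

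L. Devroye and T. Reddad, "Discrete minimax estimation with trees," *Electronic Journal of Statistics*, vol. 13, pp. 2595–2623, 2019.

F. Gao and J. A. Wellner, "Entropy estimate for high-dimensional monotonic functions," *Journal of Multivariate Analysis*, vol. 98, pp. 1751–1764, 2007.

L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Annals of Statistics*, vol. 1, pp. 38–53, 1973.

L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Transactions on Information Theory*, vol. 54, pp. 4750–4755, 2008.
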